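# Distributional Properties of Adaptive Controllers: Bounded Moments and Power-Law Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-step-ahead adaptive controller based on the normalized LMS algorithm, with constant gain $\mu\in(0,2)$, normalizing constant $\nu>0$, and no projection, leakage, dead zone or probing. The plant is minimum phase, with unit delay and known leading input coefficient. Firstly, suppose that the noise has a bounded conditional density and conditional tails no heavier than those of a gaussian of variance $\sigma^2$. We prove that inputs and outputs have bounded moments up to an order proportional to $\Lambda=(2-\mu)\nu/\sigma^2$, without any excitation or coprimeness assumption. Secondly, we show that this order is sharp up to a constant factor. In the regulation of any two-channel autoregressive plant with orders one and two, white gaussian noise produces a stationary output tail lying between power laws with exponents $3.62\Lambda$ and $6.18\Lambda$. If $\sigma^2>6.18\nu$, this loop is almost surely unstable in the mean square sense for every gain. With Laplace noise, the regulator of a scalar second order autoregressive plant has no bounded output moment of any positive order.

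**Keywords.** Stochastic adaptive control, moment stability, bursting, escape times, heavy tails.

## INTRODUCTION

An adaptive controller whose gain does not vanish remains open to being misled by noise. Bitmead, Anderson and Guo [1] asked whether the resulting failures are as remote as a glass of water emptying itself, or as real as the overflow of a dam. They also asked which design variables govern these failures, and whether the usual cause is one noise spike or many aligned noise values. They obtained bounded-input-moment/bounded-output-moment (BIMBOM) results and escape time bounds for the LMS estimator. They left the nonlinear closed loop aside, conjecturing that more complicated situations would behave similarly.

We take up these questions for the constant-gain controller of Goodwin, Ramadge and Caines [2], which is globally stable without noise. Bounded disturbances can destabilize unmodified schemes [3], and poor excitation can cause bursts [4]. Stability results with noise have therefore generally used a vanishing gain [5], projection onto a known parameter set [6,7,8], or added excitation [9]. We use none of these.

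There are two main sections. In the first we prove a BIMBOM theorem for the complete loop. The plant may be multivariable and overparametrized, and the noise may contain a bounded part chosen by an adversary. The key observation is that the random motion of the estimates supplies enough excitation to prevent them from drifting away.

In the second section we show that, for a class of multivariable plants in gaussian noise, (i) the mean time to an output burst of height $L$ is only polynomial in $L$, (ii) the output peaks grow polynomially in time, although the parameter error peaks grow like $\sqrt{\log k}$, and (iii) the tail exponent remains bounded as the gain tends to zero. In this sense the controller is a dam. We then show that heavier noise tails can destroy every output moment.

## 1. BIMBOM PROPERTIES OF THE CLOSED LOOP

The plant is

$$y_{k+1}=\theta_*X_k+u_k+n_{k+1},\qquad y_k,u_k,n_k\in\mathbb R^m. \tag{1.1}$$

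For each channel $i$, the regressor $X_k\in\mathbb R^d$ lists $y^i_k,\dots,y^i_{k-p_i+1}$ and $u^i_{k-1},\dots,u^i_{k-q_i}$, where $p_i\ge1$ and $q_i\ge0$. Put $p=\max p_i$. Given a bounded deterministic reference $r_k$, the controller is

$$u_k=r_{k+1}-\hat\theta_kX_k,\qquad \hat\theta_{k+1}=\hat\theta_k+\mu\frac{e_{k+1}X_k'}{R_k^2}, \tag{1.2}$$

where $e_k=y_k-r_k$ and $R_k^2=\nu+|X_k|^2$. Throughout, $0<\mu<2$, $\nu>0$, and $|\cdot|$ is the Euclidean or Frobenius norm. The initial state is arbitrary and deterministic. The positive constants $c,C$ may change from line to line and may depend on the plant, on $\mu,\nu$, and on the bounds for the reference and the noise.

Write $\theta_k=\theta_*-\hat\theta_k$, $z_k=\theta_kX_k$ and $t_k=|z_k|/R_k$. Then

$$e_{k+1}=z_k+n_{k+1},\qquad \theta_{k+1}=\theta_k-\mu e_{k+1}X_k'/R_k^2. \tag{1.3}$$

Also $X_{k+1}=SX_k+Hy_{k+1}+H_uu_k$, where $S$ shifts the stored values and $H,H_u$ insert the new ones. In particular $H'X_k=y_k$. With $F=S-H_u\theta_*$ and $G=H+H_u$,

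$$X_{k+1}=FX_k+G(z_k+r_{k+1})+Hn_{k+1}. \tag{1.4}$$

The pair $(F,[G\ H])$ is controllable, since it arises from $(S,[H\ H_u])$ by state feedback and a change of input coordinates.

**Assumption 1:** The plant is minimum phase, that is, $F$ has spectral radius less than one.

**Assumption 2:** The noise is adapted to a filtration $\{\mathcal F_k\}$. Given $\mathcal F_k$, the vector $n_{k+1}$ has a density bounded by a constant, and $E[|n_{k+1}|^2\mid\mathcal F_k]\le C$.

**Assumption 3:** For every $a<1/(2\sigma^2)$ there is a constant $C_a$ with $E[\exp(a|n_{k+1}|^2)\mid\mathcal F_k]\le C_a$ for all $k$.

The noise need not be white or centred. For example, $n_{k+1}$ may be any uniformly bounded $\mathcal F_k$-measurable disturbance plus an independent $N(0,\sigma^2I)$ vector.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a number $J>0$ such that

$$\rho=\|F\|<1,\qquad \|FX+Gz\|\le\|X\|\exp\Big(\frac{|z|^2}{J|X|^2}\Big)\quad(X\ne0). \tag{1.5}$$

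This is possible under Assumption 1, because $\rho+Ct\le1+C^2t^2/(4(1-\rho))$.

### Excitation generated by the loop

Set $N=d+2$.

**Lemma 1.1:** Under Assumption 2, for any $A,\epsilon>0$ there is $\delta>0$ such that, for all $k$ and all $\mathcal F_k$-measurable unit row vectors $v$,

$$P\big(|X_j|\le A\text{ and }|vX_j|\le\delta\text{ for }k\le j\le k+N\mid\mathcal F_k\big)\le\epsilon .$$

**Proof:** The estimates will not depend on $k$, so take $k=0$. First let $v$ be deterministic. Let $l\le d-1$ be the least index with $vF^l[G\ H]\ne0$, and put $w=vF^l$. By (1.4), $vX_{j+l}=wX_j$. The event therefore implies $|wX_1|\le\delta$ and $|wX_3|\le\delta$.

If $wH\ne0$, then $wX_1$ is $wHy_1$ plus an $\mathcal F_0$-measurable term. Thus $y_1$ lies in a ball of radius $A$ and in a slab of width $2\delta/|wH|$. This has probability $O(\delta)$.

If $wH=0$, then $wG\ne0$ and

$$wX_3=wFX_2+wG(\theta_2X_2+r_3).$$

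Given $\mathcal F_1$, both $\theta_2$ and $X_2$ are affine in $y_2$. Hence $wX_3$ is a quadratic polynomial in $y_2$, with leading part

$$-\mu\,(wGy_2)(y_1'y_2)/R_1^2 .$$

Choose $b>0$ so that $P(|y_1|\le b\mid\mathcal F_0)\le\epsilon/2$, and suppose $|y_1|>b$, $|X_1|\le A$. Consider the direction bisecting the smaller angle between the lines spanned by $(wG)'$ and $y_1$. Along it, the leading coefficient has modulus at least $a=\mu|wG|b/(2(\nu+A^2))$.

Such a scalar quadratic has modulus at most $\delta$ only within $\sqrt{\delta/a}$ of one of its roots. By Fubini's theorem, $y_2$ is confined to a set of volume at most $4(2A)^{m-1}\sqrt{\delta/a}$. This has probability at most $\epsilon/2$ for small $\delta$.

We have found a suitable $\delta(v)$ for each fixed $v$. The value $\delta(v)/2$ works for all unit vectors within $\delta(v)/(2A)$ of $v$. A finite cover of the sphere completes the proof. □

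In the second case the noise does not enter $wX_k$ directly. It is the adaptation that carries it there.

**Lemma 1.2:** Under Assumption 2, for any $A,K,\epsilon>0$ there is $B$ such that, whenever $|X_k|\le A$ and $|\theta_k|>B$,

$$P(t_j\le K\text{ for }k\le j\le k+N\mid\mathcal F_k)\le\epsilon .$$

**Proof:** Outside an event of probability $\epsilon/2$, the next $N$ noise values are bounded by a constant. If also $t_j\le K$ throughout, then (1.3) and (1.4) bound $|X_j|$, $|z_j|$ and $|\theta_j-\theta_k|$ by a constant $A_1$ independent of $\theta_k$. Hence $|\theta_kX_j|\le A_1+A_1^2$. The direction $v$ of the largest row of $\theta_k$ then satisfies $|vX_j|\le\sqrt m(A_1+A_1^2)/B$. Apply Lemma 1.1 with $A_1$ and $\epsilon/2$. □

### Recurrence properties

Let $\Delta_k=|\theta_{k+1}|^2-|\theta_k|^2$ and $D_k=2\nu+(2-\mu)|X_k|^2$. From (1.3),

$$\Delta_k=\frac{2\mu\, n_{k+1}'e_{k+1}}{R_k^2}-\frac{\mu D_k|e_{k+1}|^2}{R_k^4}. \tag{1.6}$$

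Since $D_k\ge(2-\mu)R_k^2$, completing the square gives, for $0<\lambda<1$,

$$\Delta_k\le\frac{\mu|n_{k+1}|^2}{\lambda D_k}-(1-\lambda)\mu(2-\mu)\frac{|e_{k+1}|^2}{R_k^2}. \tag{1.7}$$

We shall also use the inequalities

$$|e_{k+1}|^2\ge\tfrac12|z_k|^2-|n_{k+1}|^2,\qquad Q_k:=\frac{1+\|X_{k+1}\|}{1+\|X_k\|}\le\rho+Ct_k+C\frac{1+|n_{k+1}|}{R_k}. \tag{1.8}$$

**Theorem 1.3:** Under Assumptions 1 and 2, let $U_k=|\theta_k|^2+s_0\log(1+\|X_k\|)$ with $s_0>0$ sufficiently small. Then $E[U_{k+1}-U_k\mid\mathcal F_k]\le C$. Moreover there is a compact set $\mathcal K$ which the state $(X,\theta)$ enters, from any time $k$, after a conditional mean time of at most $CU_k$.

**Proof:** Combine (1.7) for $\lambda=1/2$ with (1.8) and $\log Q_k\le Q_k-1$. For small $s_0$ this gives

$$E[U_{k+1}-U_k\mid\mathcal F_k]\le C/R_k-c(1+t_k^2). \tag{1.9}$$

Choose $A$ so that the right side is at most $-c/2$ when $|X_k|>A$. Next sum (1.9) over $N+1$ steps, and apply Lemma 1.2 with $\epsilon=1/2$ and $K$ large. For $|X_k|\le A$ and $|\theta_k|>B$ we obtain

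$$E[U_{k+N+1}-U_k\mid\mathcal F_k]\le (N+1)C/\sqrt\nu-cK^2/2\le-(N+1)c/2 .$$

Let $\mathcal K=\{|X|\le A,\ |\theta|\le B\}$. Sample the process, advancing one step from the first region and $N+1$ steps from the second, until it is found in $\mathcal K$. Along the samples, $U$ plus $c/2$ times the elapsed time is a nonnegative supermartingale. The mean elapsed time is thus at most $2U_k/c$. □

### Moment properties

Define

$$\Lambda=(2-\mu)\nu/\sigma^2 .$$

**Theorem 1.4:** Under Assumptions 1–3, let $0<\eta<\nu/(\mu\sigma^2)$ and $0<s<J\eta\mu(2-\mu)$, and put

$$W_k=\exp(\eta|\theta_k|^2)(1+\|X_k\|)^s .$$

There are $\gamma<1$ and $C$, independent of the initial state, such that

$$E[W_{k+j}\mid\mathcal F_k]\le C(\gamma^jW_k+1)\qquad(k,j\ge0). \tag{1.10}$$

Consequently, for every $0<s<J\Lambda$,

$$\sup_kE(|y_k|^s+|u_k|^s)<\infty,\qquad \limsup_{k\to\infty}\frac1k\sum_{j\le k}(|y_j|^s+|u_j|^s)<\infty\quad\text{a.s.} \tag{1.11}$$

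**Proof:** Let $\Gamma_k=W_{k+1}/W_k=\exp(\eta\Delta_k)Q_k^s$. Choose $\alpha>1$ and $\lambda<1$ with $\alpha\eta\mu/(2\nu\lambda)<1/(2\sigma^2)$. In (1.7), use $D_k\ge2\nu$ and retain only a small multiple of the negative term. By (1.8), there are then $a<1/(2\sigma^2)$ and $c>0$ with

$$\Gamma_k+\Gamma_k^\alpha\le C\exp(a|n_{k+1}|^2-ct_k^2). \tag{1.12}$$

Here the polynomial factor coming from $Q_k$ has been absorbed into the exponential. Hence, for some $C_0\ge1$,

$$E[\Gamma_k+\Gamma_k^\alpha\mid\mathcal F_k]\le C_0\exp(-ct_k^2). \tag{1.13}$$

*Large regressor.* We claim that there are $A$ and $\gamma<1$ with $E[\Gamma_k\mid\mathcal F_k]\le\gamma$ when $|X_k|>A$. By (1.13) we need only consider bounded $t_k$. Put $t=|z_k|/|X_k|$. For $|n_{k+1}|\le b$, equations (1.4)–(1.6) give, uniformly as $|X_k|\to\infty$,

$$\Gamma_k\le\exp(-\eta\mu(2-\mu)t^2)\,\min\{\rho+Ct,\ \exp(t^2/J)\}^s+o(1).$$

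The function of $t$ on the right is continuous, is less than one for each $t\ge0$, and vanishes at infinity. Its supremum is therefore less than one. By (1.12) and Assumption 3, the contribution of $|n_{k+1}|>b$ is uniformly small for large $b$. This proves the claim.

*Large parameter error.* Let $|X_k|\le A$, and consider $\Gamma_k\cdots\Gamma_{k+N}$. By (1.13) and successive conditioning, the event that some $t_j$ exceeds $K$ contributes at most $(N+1)C_0^{N+1}\exp(-cK^2)$ to its conditional mean. By Hölder's inequality and Lemma 1.2, the complementary event contributes at most $C_0^{(N+1)/\alpha}\epsilon^{1-1/\alpha}$ when $|\theta_k|>B$. Choosing $K$, $\epsilon$ and then $B$, we obtain

$$E[W_{k+N+1}\mid\mathcal F_k]\le\gamma^{N+1}W_k .$$

*Iteration.* On the remaining compact set, $W_k\le\bar W$, say. Let $C_1=(C_0/\gamma)^{N+1}$. We show by induction on $j$, for all $k$ at once, that

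$$E[W_{k+j}\mid\mathcal F_k]\le C_1\gamma^jW_k+C_1C_0\bar W\sum_{i=0}^{j-1}\gamma^i .$$

For $j\le N+1$ this follows from (1.13). For larger $j$, apply the induction hypothesis at time $k+N+1$ in the second region, and at time $k+1$ in the other two. This proves (1.10).

Since $|y_k|^s+|u_k|^s\le CW_k$, the first part of (1.11) follows on taking $\eta$ near its upper limit.

For the second part, fix $j$ so that $E[W_{k+j}\mid\mathcal F_k]\le W_k/2+C$. Multiplying $(\eta,s)$ by a factor slightly above one shows that $W_k$ has a bounded moment of order greater than one. Martingale differences with this property have averages tending to zero almost surely [10, Theorem 2.18]. Apply this to $W_{i+j}-E[W_{i+j}\mid\mathcal F_i]$ along each residue class modulo $j$. It gives $\sum_{i\le k}W_{i+j}\le\frac12\sum_{i\le k}W_i+O(k)$, whence $\sum_{i\le k}W_i=O(k)$. □

**Corollary 1.5:** Under Assumptions 1 and 2, if the noise is uniformly bounded, then (1.11) holds for every $s>0$.

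Indeed, Assumption 3 then holds for every $\sigma>0$. Thus a bounded disturbance, even one chosen causally by an adversary, cannot destroy moment stability once an arbitrarily small independent noise, uniform on a ball, is added to it.

**Remark:** A squared parameter error plus a logarithm of the state is a known Lyapunov function for noiseless adaptive control [11]. Markov chain methods were brought to adaptive control by Meyn and Caines [12], and drift over a state-dependent number of steps is treated in [13]. The additional ingredient here is Lemma 1.1, which takes the place of projection or of an excitation hypothesis.

## 2. ESCAPE TIME ESTIMATES FOR THE CLOSED LOOP

For gaussian noise, Theorem 1.4 gives only finitely many moments, however small $\mu$ may be. We now show that this limitation is real. Throughout this section $r_k=0$ and the noise is i.i.d., so that $(X_k,\theta_k)$ is a Markov chain. Let

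$$\tau_L=\inf\{k\ge0:|y_k|>L\}.$$

**Assumption 4:** There are $m\ge2$ channels, every $q_i$ is zero, $p_1=1$ and $p_2=2$. The other orders and the matrix $\theta_*$ are arbitrary.

Here $F=S$ and $G=H$, so Assumption 1 is automatic. To find $J$, let $\|X\|^2$ give weight $\omega_0^j$ to the square of an entry of lag $j$, where $0<\omega_0<1$. With $t=|z|/|X|$,

$$\|SX+Hz\|^2\le(\omega_0+\omega_0^{1-p}t^2)\|X\|^2 .$$

Letting $\omega_0\to1$ shows that every $J<2$ is available in (1.5).

If $p=2$, take $\omega_0=2/3$. The factor then improves to $\max\{\frac23(1+v),v\}$ with $v=3t^2/2$. This is at most $\exp(v/e)$, because $v\le\exp(v/e)$ for all $v$ and $\frac23\exp(1/e)<1$. So $J=4e/3$ is available. Accordingly, set

$$\kappa_-=\begin{cases}(4e/3)\Lambda>3.62\Lambda,&p=2,\\ 2\Lambda,&p>2,\end{cases}\qquad\quad \kappa_+=\frac{25\Lambda}{5\log5-4}<6.18\Lambda .$$

### 2.1 Behaviour with gaussian noise

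**Theorem 2.1:** Under Assumption 4, with $n_k$ i.i.d. $N(0,\sigma^2I)$, the following hold for each fixed $\mu\in(0,2)$ and $\nu>0$.

(i) As $L\to\infty$,

$$L^{\kappa_--o(1)}\le E\tau_L\le L^{\kappa_++o(1)} .$$

(ii) Almost surely, as $k\to\infty$,

$$k^{1/\kappa_+-o(1)}\le\max_{j\le k}|y_j|\le k^{1/\kappa_-+o(1)} .$$

(iii) For $0<s<\kappa_-$, (1.11) holds. For $s>\kappa_+$,

$$\sup_kE|y_k|^s=\infty,\qquad \frac1k\sum_{j\le k}|y_j|^s\to\infty\quad\text{a.s.} \tag{2.1}$$

(iv) A stationary distribution exists, and every stationary distribution $\pi$ satisfies

$$L^{-\kappa_+-o(1)}\le\pi(|y|>L)\le L^{-\kappa_-+o(1)} .$$

(v) Almost surely,

$$\limsup_{k\to\infty}\frac{|\theta_k|^2}{\log k}=\frac{\mu\sigma^2}{\nu}.$$

The proof is in the Appendix.

**Corollary 2.2:** Under the hypotheses of Theorem 2.1 with $m=2$, the average output power is almost surely bounded if $\sigma^2<1.81(2-\mu)\nu$. It tends almost surely to infinity if $\sigma^2>3.09(2-\mu)\nu$. In particular, if $\sigma^2>6.18\nu$ it diverges for every gain $\mu\in(0,2)$.

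**Remark:** The gain drops out for a simple reason. A parameter error of size $M$ has probability about $\exp(-\nu M^2/(\mu\sigma^2))$. A suitably oriented error of this size sustains exponential growth for a time of order $M^2/(\mu(2-\mu))$. A smaller gain makes the error rarer, but it prolongs the burst in the same proportion. The design variable that governs the tail exponent is $\nu$.

**Remark:** Part (v) is an exact closed-loop counterpart of [1, Theorem 2.4], and it also identifies the dominant mechanism. One update moves $\theta_k$ by at most $\mu|e_{k+1}|/(2\sqrt\nu)$. Reaching size $M$ from a bounded state by one spike therefore has probability at most $\exp(-(2+o(1))\nu M^2/(\mu^2\sigma^2))$. This exponent is too large by the factor $2/\mu$. The optimal exponent is approached by $O(\log M)$ aligned noise values of geometrically increasing size.

**Remark:** Power laws have been reported for adaptive models of human balancing [14]. They also arise in stochastic gradient methods through occasional expansion by the update itself [15,16]. Here the homogeneous part of the estimator is nonexpansive, the parameter error has gaussian-type tails, and the output exponents stay bounded as $\mu\to0$.

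### 2.2 Behaviour with heavier noise tails

**Theorem 2.3:** Let the noise be i.i.d., with finite variance and a bounded density $\varphi$. Suppose that either

(a) Assumption 4 holds and $\inf_x\varphi(x)\exp(a|x|^2)>0$ for every $a>0$; or

(b) $m=1$, $p_1=2$, $q_1=0$ and $\varphi(x)\ge c\exp(-C|x|)$.

Then, for all $\mu\in(0,2)$ and $\nu>0$, we have $E\tau_L\le L^{o(1)}$, and (2.1) holds for every $s>0$.

This too is proved in the Appendix. Case (b) includes Laplace and logistic noise, which have all moments. Under Assumption 4 the gaussian law is a borderline: bounded noise with a bounded density leaves all output moments bounded, gaussian noise leaves some, and noise as in (a) leaves none.

## 3. CONCLUSIONS

For the plants considered, the unmodified constant-gain controller returns to a compact set in finite mean time whenever the noise has bounded conditional density and second moment. With gaussian conditional tails it also has bounded moments up to an order proportional to $(2-\mu)\nu/\sigma^2$, and no general theorem can improve this order by more than a constant factor. The conjecture of [1] that estimator behaviour carries over is thus borne out for the moments and peaks of the parameter error. It can fail badly for the plant signals.

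The tail exponent has been bracketed, within a factor of $1.71$ for two channels, but not determined. The asymptotics are taken at fixed $\mu$, so a small gain may still make the first large burst very remote. We have not decided whether gaussian noise can produce power-law bursts in a single loop.

## APPENDIX

We construct a burst with a large parameter $M$. Put $h=1-\mu/2$, and treat two cases together.

*Case I (Assumption 4).* Let $\bar T=5$, fix $\underline T\in(1,5)$, and put $\varepsilon=5h/M$ and $\omega=(\sqrt{1-\varepsilon^2},\varepsilon,0,\dots,0)'$. Let $f\in\mathbb R^d$ be the coordinate vector selecting $y^2_{k-1}$, the delayed output of channel 2.

*Case II (the scalar plant of Theorem 2.3(b)).* Let $\varepsilon=\omega=1$, $\bar T=M/h$ and $\underline T=\bar T/2$. Let $f$ select $y_{k-1}$.

In both cases $\varepsilon M=h\bar T$ and $\varepsilon^2/\underline T\to0$. The vectors $g=H\omega$ and $f$ are orthonormal, with $Sg=\varepsilon f$ and $Sf=0$. Define

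$$\Pi=I-\omega\omega',\qquad\zeta_k=\omega'y_k,\qquad a_k=\omega'\theta_kg,\qquad T_k=-\varepsilon\,\omega'\theta_kf/h .$$

Then

$$X_k=\zeta_kg+\varepsilon\zeta_{k-1}f+\xi_k,\qquad|\xi_k|\le\sum_{j=0}^{p-1}|\Pi y_{k-j}|, \tag{A1}$$

and (1.3) gives

$$\begin{aligned}\zeta_{k+1}&=a_k\zeta_k-hT_k\zeta_{k-1}+\omega'(\theta_k\xi_k+n_{k+1}),\\ a_{k+1}&=a_k-\mu\zeta_{k+1}\zeta_k/R_k^2,\\ T_{k+1}&=T_k+(\mu\varepsilon/h)\,\zeta_{k+1}f'X_k/R_k^2 .\end{aligned} \tag{A2}$$

The scaled variables

$$(x_k,b_k)=(-1)^kT_k^{-1/2}(\zeta_k/\zeta_{k-1},\ a_k)$$

will approximately follow the map

$$\Phi(x,b)=(x^+,\,-b-\mu x^+),\qquad x^+=h/x-b .$$

This map fixes $P_*=(1,-\mu/2)$. Its Jacobian there has determinant $h\in(0,1)$ and trace $3\mu/2-2$, whose modulus is less than $1+h$. Hence, for every $\mu\in(0,2)$, $\Phi$ is a contraction near $P_*$ in a suitable norm. At $P_*$ the corrections to $a_k$ alternate in sign and cancel, while the output grows by the factor $\sqrt{T_k}$ per step.

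**Lemma A.1:** Fix $\beta\in(0,1)$, and $\lambda>1$ with $\lambda^4<\underline T$. There is an open neighbourhood $\mathcal N$ of $P_*$ with the following property. Suppose that, as $M\to\infty$,

$$\begin{gathered}(x_0,b_0)\in\mathcal N,\qquad T_0/\bar T\to1,\qquad|\zeta_0|\to\infty,\qquad|\theta_0|\le2M,\\ |\Pi\theta_0|\le M^{-2},\qquad|\Pi y_{-j}|\le M^{-2}\quad(0\le j<p),\end{gathered} \tag{A3}$$

and that

$$|n_{k+1}|\le M^{-2}\lambda^k\qquad(k\ge0). \tag{A4}$$

Then for large $M$ there is $k_*\le2h\bar T/(\mu\varepsilon^2)$ with

$$\log|y_{k_*}|>\frac{\beta h}{2\mu\varepsilon^2}\int_{\underline T}^{\bar T}\log T\,dT. \tag{A5}$$

**Proof:** Let $\mathcal N$ be the ball of radius $\delta$ about $P_*$ in the contraction norm. Take $\delta$ so small that $1/2\le x\le2$ and $x\sqrt{\underline T}\ge\lambda^2$ on $\mathcal N$. Let $k_*$ be the first $k$ with $T_k<\underline T$. We prove by induction that, for $k<k_*$,

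$$(x_k,b_k)\in\mathcal N,\qquad T_k\le T_0,\qquad|X_k|\le3|\zeta_k| .$$

This holds at $k=0$ by (A1) and (A3). Suppose it holds up to $k$. For $j\le k$ we then have $|\zeta_j|\ge\lambda^2|\zeta_{j-1}|$, and so $|n_{j+1}|\le M^{-2}\lambda^{-j}|\zeta_j|$. In the recursion

$$\theta_{j+1}=\theta_j(I-\mu X_jX_j'/R_j^2)-\mu n_{j+1}X_j'/R_j^2$$

the matrix in parentheses is nonexpansive, and the last terms sum to $O(M^{-2})$. Thus $|\theta_j|\le3M$ and $|\Pi\theta_j|\le CM^{-2}$. It follows that $|\Pi y_{j+1}|\le CM^{-2}|\zeta_j|$ for $j\le k$, and hence

$$|\xi_k|+|\xi_{k+1}|\le CM^{-2}|\zeta_k| .$$

Therefore, uniformly in $k$,

$$|\omega'(\theta_k\xi_k+n_{k+1})|\le C|\zeta_k|/M,\qquad R_k^2=\zeta_k^2(1+o(1)),\qquad f'X_k=\varepsilon\zeta_{k-1}(1+o(1)).$$

The second relation uses $\varepsilon^2/\underline T\to0$, and the third uses $M^{-2}\sqrt{\bar T}/\varepsilon\to0$. Substitution in (A2) yields

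$$\frac{\zeta_{k+1}}{\zeta_k}=(-1)^{k+1}\sqrt{T_k}\,(x_k^++o(1)),\qquad T_k-T_{k+1}=\frac{\mu\varepsilon^2}{h}\Big(\frac{x_k^+}{x_k}+o(1)\Big). \tag{A6}$$

So $T_{k+1}<T_k$ and $T_{k+1}/T_k=1+o(1)$, and $(x_{k+1},b_{k+1})=\Phi(x_k,b_k)+o(1)$. By contraction this point lies in $\mathcal N$ for large $M$. Finally $|\zeta_{k+1}|\ge|\zeta_k|$, so (A1) gives $|X_{k+1}|\le3|\zeta_{k+1}|$. The induction is complete.

By (A6), each step lowers $T_k$ by $(\mu\varepsilon^2/h)(1+O(\delta))$ and raises $\log|\zeta_k|$ by $\frac12(1+O(\delta))\log T_k$. Summing, and taking $\delta$ small, gives both assertions. □

The next lemma is needed only in Case II. It will show that one spike can start a burst.

**Lemma A.2:** For every $\mu\in(0,2)$ there is $\alpha>0$ such that the $\Phi$-orbit of $(\alpha,(1-\mu)\alpha)$ has $x_k>0$ for all $k\ge0$ and converges to $P_*$.

**Proof:** Along an orbit of $\Phi$,

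$$h/x_{k-1}=(1-\mu)x_k-b_k,\qquad x_{k+1}+(1-\mu)x_k=h/x_k+h/x_{k-1}. \tag{A7}$$

Suppose $\mu\ge1$, and take $\alpha=1$, so that $x_1=\mu/2>0$. For $k\ge1$, $x_{k+1}$ is a convex combination of $1/x_k$, $1/x_{k-1}$ and $x_k$. Hence $\max(|\log x_k|,|\log x_{k-1}|)$ decreases to a limit $l$, and equals $l$ along any two-sided limit orbit. On such an orbit choose $k$ with $|\log x_{k+1}|=l$. This forces $x_k=x_{k-1}=1/x_{k+1}$. Then $|\log x_k|=l$ too, which forces $x_k=1/x_{k-1}$. Hence $l=0$.

Now suppose $\mu<1$. Let $\Omega$ be the set of points having a two-sided orbit with every $x_k>0$. These orbits are uniformly bounded. Indeed, if $x_1\to\infty$ along a sequence of them, the second equation of (A7) at $k=2,1,0$ gives in turn

$$x_2=O(1),\qquad h/x_0=(1-\mu)x_1+O(1),\qquad h/x_{-1}=\mu x_1+O(1).$$

At $k=-1$ its left side would then tend to zero and its right side to infinity. The same equation now bounds $1/x_k$. So $\Omega$ is compact, and $\Phi$ maps it bijectively onto itself.

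On $\Omega$ the function $q(x,b)=x^2-bx+h=x(x+x^+)$ is positive. Direct calculation gives

$$\det D\Phi=h/x^2,\qquad q\circ\Phi=(h/x^2)\,q+\mu(x^+)^2 .$$

Thus $\Phi$ strictly contracts the measure $dx\,db/q$, which is finite on $\Omega$. It follows that $\Omega$ has zero area.

A small open ball $\mathcal B$ about $P_*$, on which $\Phi$ contracts, is therefore not contained in $\Omega$. Let $j\ge0$ be the largest number of backward steps that can be taken from every point of $\mathcal B$ while keeping $x$ positive. By (A7), the function $(1-\mu)x-b$ is nonpositive somewhere on the connected set $\Phi^{-j}(\mathcal B)$. It equals $h>0$ at $P_*$. It therefore vanishes at some point of this set, which is the required point. □

**Lemma A.3:** Let the initial state range over a compact set. There is a time $O(\log M)$ such that, with this time as origin, (A3) and (A4) hold uniformly on an event of probability at least $P_M$, where:

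- in Case I, if $\varphi(x)\ge c\exp(-|x|^2/(2\sigma^2))$, then for any fixed $\delta>0$ we may take
$$P_M=\exp\Big(-\frac{(\nu+\delta^2+o(1))M^2}{\mu\sigma^2}\Big);$$
- in Case II, if $\varphi(x)\ge c\exp(-C|x|)$, we may take $P_M=\exp(-C'M)$.

**Proof:** We prescribe a nominal output path. It determines $X_k$, $\theta_k$ and the required noise $n_{k+1}=y_{k+1}-\theta_kX_k$.

A zero output causes no update, and $p$ zero outputs give $X=0$. From $X=0$, prescribe the value $\delta$ in channel $i$ alone, then $j<p_i$ zero outputs, then a vector $Y$, then $p$ zero outputs. This *cycle* adds $-\mu\delta Y/(\nu+\delta^2)$ to the column of $\theta$ belonging to $y^i_{k-j}$. It changes no other column and returns to $X=0$. Hence $\theta$ can be set to any bounded value in boundedly many steps with bounded noise.

*Case I.* Let $\iota_1,\iota_2$ be the first two coordinate vectors of $\mathbb R^m$, and put $\gamma=\mu\delta^2/(\nu+\delta^2)$. Choose $M_0\in[1,1+\gamma]$ so that the sequence $M_j=(1+\gamma)^jM_0$ reaches $M\sqrt{1-\varepsilon^2}$ exactly. This takes $O(\log M)$ terms. First set

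$$\theta=-(M_0\iota_1+5h\iota_2)f' .$$

Then apply cycles to the column $f$ with $Y=\delta M_j\iota_1$. Each replaces $M_j$ by $M_{j+1}$. Because $p_1=1$, the large output leaves the regressor without meeting a nonzero column of $\theta$. The only nonzero noise values in a cycle are therefore $\delta\iota_2$ and $2\delta M_j\iota_1+5h\delta\iota_2$. We arrive at $X=0$ and $\theta=-M\omega f'$, having used

$$\sum|n_k|^2\le\frac{4\delta^2M^2}{(1+\gamma)^2-1}+O(\log M)\le\frac{2(\nu+\delta^2)M^2}{\mu}+O(\log M).$$

Now prescribe the three outputs $Z\omega$, $-\frac{\sqrt5}2Z\omega$ and $-\frac52Z\omega$, with $Z=\sqrt M$. Since $\varepsilon M=5h$, these require noise $O(Z)$. By (A2), $a_k$ moves from $0$ to $\mu\sqrt5/2+o(1)$ and then to $-\mu\sqrt5/2+o(1)$, while $T_k=5+o(1)$. With the last output at time zero, $(x_0,b_0)\to P_*$. So (A3) holds, with the terms containing $\Pi$ equal to zero.

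*Case II.* First set $\theta=0$ and $X=0$. With $\alpha$ from Lemma A.2, prescribe the three outputs

$$1,\qquad v=-\alpha\sqrt{\bar T}/M,\qquad Z=M(\nu+1+v^2)/\mu .$$

These require noise $O(M)$, and give $X=(Z,v)'$ and $\theta=(\alpha\sqrt{\bar T}+o(1),\,-M)$.

Continue with zero noise. After one step, counted as an even time, (A2) gives $(x,b)=(\alpha,(1-\mu)\alpha)+o(1)$. Over any fixed number of further steps, the output ratios are of order $\sqrt M$, $T_k$ changes by $O(1)$, and $(x,b)$ follows $\Phi$ up to $o(1)$. By Lemma A.2, after a fixed even number of steps its limit as $M\to\infty$ lies in $\mathcal N$. Then (A3) holds.

*Probability.* In both cases the path has length $O(\log M)$ and size polynomial in $M$. The function $X/(\nu+|X|^2)$ is bounded and Lipschitz. By (1.3), the parameters and the noise are therefore Lipschitz functions of the output path near the nominal one, with a constant polynomial in $M$. On a tube of radius $M^{-C}$, with $C$ large, they change by at most $M^{-2}$, and (A3) persists.

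This tube has volume $\exp(-O(\log^2M))$. The map from outputs to noise values is triangular with unit Jacobian. The lower bounds on $\varphi$ thus give the tube the stated probability.

Finally, (A4) concerns later, independent noise. Its first $O(\log M)$ conditions each have probability at least $cM^{-2m}$. By Chebyshev's inequality the rest hold together with probability at least $1/2$. The resulting factor $\exp(-O(\log^2M))$ is absorbed in $P_M$. □

**Proof of Theorems 2.1 and 2.3:** In Case I the right side of (A5) is

$$\frac{\beta M^2}{25\mu(2-\mu)}\int_{\underline T}^5\log T\,dT,$$

and the integral tends to $5\log5-4$ as $\underline T\to1$. In Case II the right side is of order $M\log M$. Choose $M$ to make it equal to $\log L$.

By Lemmas A.1 and A.3, for large $L$ and uniformly over any compact set of initial states,

$$P\Big(\max_{1\le k\le\ell}|y_k|>L\Big)\ge L^{-\kappa},\qquad\ell=\lceil C\log L\rceil. \tag{A8}$$

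For Theorem 2.1, any $\kappa>\kappa_+$ is allowed: take $\beta$ and $\underline T$ near one and $\delta$ small. For Theorem 2.3, any $\kappa>0$ is allowed. In case (a) this is because $\sigma$ may be arbitrarily large in Lemma A.3, and in case (b) because $M=o(\log L)$.

It follows at once that $\sup_kE|y_k|^s\ge L^{s-\kappa}/\ell$, which is unbounded in $L$ when $s>\kappa$.

Next, make trials of length $\ell$, each starting at the first visit to the set $\mathcal K$ of Theorem 1.3 after the preceding trial has ended. A trial raises $U$ by at most $C\ell$ in conditional mean. The conditional mean time between starts is therefore $O(\ell)$. By (A8) and the strong Markov property, the mean number of trials until $|y|>L$ is at most $L^\kappa$. Hence

$$E\tau_L\le CU_0+C\ell L^\kappa .$$

For $\kappa'>\kappa$, Markov's inequality and the Borel–Cantelli lemma give $\tau_{2^i}\le2^{i\kappa'}$ for all large $i$, almost surely. Thus $\max_{j\le k}|y_j|\ge\frac12k^{1/\kappa'}$ for all large $k$, and the averages in (2.1) diverge when $s>\kappa'$. This proves Theorem 2.3, and the assertions involving $\kappa_+$ in Theorem 2.1(i)–(iii).

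For $s<\kappa_-$, Theorem 1.4 gives (1.11), and so $P(|y_k|>L)\le CL^{-s}$ uniformly in $k$. A union bound gives $E\tau_L\ge cL^s$, and the Borel–Cantelli lemma gives the upper bound in (ii).

For (iv), the chain is Feller and its laws are tight by (1.10), so a stationary distribution exists. Let $\pi$ be any such distribution. For every $b>0$, (1.10) gives

$$\int\min(W,b)\,d\pi\le\int\min\{C(\gamma^jW+1),b\}\,d\pi .$$

Letting $j\to\infty$ and then $b\to\infty$ shows that $\int W\,d\pi\le C$, which yields the upper tail bound. For the lower bound, apply (A8) on a compact set of $\pi$-measure at least $1/2$. Stationarity gives $\ell\,\pi(|y|>L)\ge L^{-\kappa}/2$.

For (v), the upper bound follows from the Borel–Cantelli lemma, since $\sup_kE\exp(\eta|\theta_k|^2)<\infty$ for every $\eta<\nu/(\mu\sigma^2)$. For the lower bound, the event of Lemma A.3 takes $|\theta|$ above $M-1$ within $O(\log M)$ steps. Apply the argument with repeated trials to this event. Almost surely, for all large integers $M$, the level $M-1$ is reached by time $\exp((\nu+2\delta^2)M^2/(\mu\sigma^2))$. Letting $\delta\to0$ completes the proof. □
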